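# CVaR Optimization for Finite MDPs: Short Proofs of Existence and of a Corrected Value Identity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing the Conditional Value-at-Risk (CVaR) of the total discounted cost in a Markov Decision Process (MDP) with finitely many states and actions. The main theorem of Ding and Feinberg (2022) asserts that an optimal nonrandomized policy exists and that its scaled CVaR equals the value of a robust MDP. The second assertion is known to be false, so the theorem cannot be proved as printed. We prove the first assertion in full, by compactness. We replace the second with an exact formula for the difference between the two sides, which determines when they are equal. We also give a short proof that a policy not observing the current risk level attains the value of the robust MDP against every *optimal* policy of the adversary. The proofs cover finite horizons and, for discount factors below one, the infinite horizon.

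## 1. INTRODUCTION

Expected discounted costs can be minimized by dynamic programming on the original state space of an MDP. For CVaR, dynamic programming needs a larger state space. In [1] the state is augmented with a cost threshold, and optimal policies are shown to exist by solving the resulting MDP. In [2] it is augmented with a risk level, following the decomposition theorem of [8], and this leads to a robust MDP. Theorem 2.1 of [3] states that a nonrandomized optimal policy exists and that its scaled CVaR is the value of this robust MDP.

The latter equality was refuted in [6]. For a given risk-dependent policy and a finite horizon, [5] characterizes when dynamic programming evaluates CVaR correctly, by means of a system of consistency constraints. In [4] the value of the robust MDP is recognized as a lower bound on the optimal CVaR and as the optimum of another criterion, the dynamically augmented CVaR. An algorithm for that criterion is justified there through a mass transfer problem.

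This note proves what can be retained of [3, Theorem 2.1]. Theorem 2.1 below contains the existence assertion and establishes the value identity in exactly the cases where it is true. Theorem 3.3 shows that the identity always holds for the payoff against an optimal adversary. The proofs use no decomposition or minimax theorem, no theory of MDPs on general state spaces, no derivatives or piecewise linearity of value functions, and no lemma of [3].

Existence is known from [1], and the compactness argument used here is standard. Theorem 3.3 should be regarded as a version of the main result of [4]. We have not been able to consult the full text of [4], so our comparison with it rests on its abstract and on recollection. The parts we believe to be new are formula (5) and the convexity argument in Lemma 3.2(ii), which replaces the analysis of slopes.

For a bounded random variable $Z$ and a risk level $y\in(0,1]$, we use the standard definition [9]:

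$$y\cdot CVaR_y(Z)=\min_{s\in\mathbb R}\{sy+E(Z-s)^+\},\qquad CVaR_0(Z)=\operatorname{ess\,sup}Z. \tag{1}$$

The minimum is attained between the essential bounds of $Z$. For atomless distributions, (1) agrees with the expression $E[Z\mid Z\ge VaR_y(Z)]$ written in [3]. By (1), $CVaR_y(Z)$ is nonincreasing in $y$, and $|Z-Z'|\le\epsilon$ implies $|CVaR_y(Z)-CVaR_y(Z')|\le\epsilon$.

The MDP has a finite state set $\mathbb X$, finite nonempty action sets $A(x)$, transition probabilities $p(x'|x,a)$, real costs $c(x,a,x')$, a terminal cost $v_0$, and a discount factor $\beta\in[0,1]$. Each $A(x)$ is given a fixed order. The horizon is $N\in\{1,2,\ldots,\infty\}$, with $\beta<1$ if $N=\infty$, and we put $\infty-t=\infty$. Writing $c_t=c(x_t,a_t,x_{t+1})$, let

$$Z_N=\sum_{t<N}\beta^tc_t+\beta^Nv_0(x_N),$$

where the last term is omitted for $N=\infty$. If $\beta=0$, only the first cost counts, and we replace the problem with the equivalent one having $N=1$, $\beta=1$, $v_0=0$. Thus $\beta>0$ from now on.

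## 2. RISK-AUGMENTED STATES AND THE OPTIMAL CVAR

Let $\Pi$ be the set of nonrandomized history-dependent policies of the MDP. The problem is to minimize $CVaR_y(Z_N;x,\pi)$ over $\pi\in\Pi$, given an initial state $x$ and a risk level $y$. As in [3], a policy on the augmented space $\mathbb X\times[0,1]$ is *autonomous* if it uses only the initial risk level and the observed states and actions of the MDP. For each initial risk level, a nonrandomized autonomous policy is therefore an element of $\Pi$. Policies may depend on the horizon, as is already necessary for $y=1$.

We write the optimality equations of [3] in the variables $z=yb$, where $b$ is the adversary's action in [3]. Let $\mathbb X(x,a)=\{x':p(x'|x,a)>0\}$. Sums over $x'$ run over this set. For $z\in[0,1]^{\mathbb X(x,a)}$ put $\bar z=\sum_{x'}p(x'|x,a)z_{x'}$. Starting from $\mathcal V_0(x,y)=yv_0(x)$, define

$$F_n(x,a,z)=\sum_{x'}p(x'|x,a)\big[z_{x'}c(x,a,x')+\beta\mathcal V_{n-1}(x',z_{x'})\big], \tag{2}$$

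$$Q_n(x,y,a)=\max_{z:\,\bar z=y}F_n(x,a,z),\qquad \mathcal V_n(x,y)=\min_{a\in A(x)}Q_n(x,y,a). \tag{3}$$

Let $A_n^*(x,y)$ be the set of actions attaining the minimum.

The functions $\mathcal V_n$ and $Q_n$ are bounded, concave, and upper semicontinuous in $y$. Indeed, these properties are preserved by the sum in (2), by maximization over the nonempty slices $\{\bar z=y\}$ of a cube, and by finite minima. In particular, the maximum in (3) is attained. The same properties are preserved by uniform limits. For $\beta<1$ the map $\mathcal V_{n-1}\mapsto\mathcal V_n$ is a contraction in the supremum norm. Its unique bounded fixed point $\mathcal V_\infty$ therefore has these properties, and (2), (3) hold for $n=\infty$.

The value identity asserted in [3] for an optimal policy $\pi^*$ is

$$y\cdot CVaR_y(Z_N;x,\pi^*)=\mathcal V_N(x,y). \tag{4}$$

The following variant of the example in [6, Theorem 3.2] shows that (4) can fail for every $N\ge2$, including $N=\infty$.

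**Example.** Let $\mathbb X=\{0,1,2,3,4\}$ and $v_0=0$. Only state 1 offers a choice.

- State 0 leads at no cost to state 1 or 2, each with probability $1/2$.
- In state 1, the *safe* action leads to state 3 at cost $3/\beta$. The *risky* action leads to state 3 at cost 0 or to state 4 at cost $4/\beta$, each with probability $1/2$.
- State 2 leads to state 3 at cost $2/\beta$.
- States 3 and 4 are absorbing and cost nothing.

By (3), $\beta\mathcal V_{N-1}(2,u)=2u$ and $\beta\mathcal V_{N-1}(1,u)=\min\{3u,\min\{4u,2\}\}=\min\{3u,2\}$. Hence

$$\mathcal V_N(0,\tfrac25)=\max_{0\le u\le4/5}\tfrac12\big[\min\{3u,2\}+2(\tfrac45-u)\big]=\tfrac{17}{15}.$$

Under the safe action, $Z_N$ equals 3 or 2 with equal probabilities, so $\frac25CVaR_{2/5}(Z_N)=\frac65$. Under the risky action, $Z_N$ equals $4,2,0$ with probabilities $\frac14,\frac12,\frac14$, so $\frac25CVaR_{2/5}(Z_N)=\frac{13}{10}$. Both numbers exceed $\frac{17}{15}$. Using $E[Z\mid Z\ge VaR_y(Z)]$ in place of (1) gives $\frac65$ and $\frac{16}{15}$, so (4) fails under that reading too.

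The example also contradicts [3, Theorem 3.4]. The algorithm of [3] reaches state 1 with the target slope $2/\beta$, which lies between the available slopes $3/\beta$ and $0$. It may then select the risky action, which is not optimal.

To state the correct identity, define for $s\in\mathbb R$ the conjugate functions

$$\mathcal V_n^*(x,s)=\max_{0\le u\le1}\{\mathcal V_n(x,u)-su\},\qquad Q_n^*(x,s,a)=\max_{0\le u\le1}\{Q_n(x,u,a)-su\},$$

and two slacks,

$$D_n(x,y,s)=\mathcal V_n^*(x,s)+sy-\mathcal V_n(x,y),\qquad \Delta_n(x,s,a)=Q_n^*(x,s,a)-\mathcal V_n^*(x,s).$$

The first is nonnegative by definition, and the second because $Q_n\ge\mathcal V_n$. Given $s$, put $s_0=s$ and $s_{t+1}=(s_t-c_t)/\beta$ along each trajectory. This is the threshold update of [1] and also the slope update of [3]. Conjugates are suggested by the classical duality between scaled CVaR and $E(Z-s)^+$; see [7].

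**THEOREM 2.1.** *For the finite MDP above, with a finite or infinite horizon $N$, the following statements hold.*

*(a) There is a nonrandomized autonomous policy $\pi^*$ that minimizes $CVaR_y(Z_N;x,\pi)$ over $\Pi$ for every $x\in\mathbb X$ and $y\in[0,1]$.*

*(b) For every $x\in\mathbb X$ and $y\in(0,1]$,*

$$y\cdot CVaR_y(Z_N;x,\pi^*)=\mathcal V_N(x,y)+\min_{s\in\mathbb R,\ \pi\in\Pi}\Big\{D_N(x,y,s)+E_x^\pi\sum_{t<N}\beta^t\Delta_{N-t}(x_t,s_t,a_t)\Big\}. \tag{5}$$

*Thus $\mathcal V_N(x,y)$ is always a lower bound for the left-hand side. Identity (4) holds if and only if there are $s$ and $\pi$ such that $D_N(x,y,s)=0$ and, $P_x^\pi$-almost surely, $\Delta_{N-t}(x_t,s_t,a_t)=0$ for all $t<N$.*

For $y=0$, both sides of (4) are zero.

*Proof of (a).* The set $\Pi$ is a countable product of finite action sets, with one factor for each finite history. It is therefore compact. For $n<\infty$, the distribution of $Z_n$ depends on finitely many coordinates of $\pi$, so $\pi\mapsto CVaR_y(Z_n;x,\pi)$ is continuous. If $\beta<1$, then $|Z_\infty-Z_n|\le K\beta^n$ for a constant $K$. Hence $\pi\mapsto CVaR_y(Z_\infty;x,\pi)$ is a uniform limit of continuous functions. In either case the objective is continuous and has a minimizer $\pi^{x,y}$. Let $\pi^*$ follow $\pi^{x,y}$ when the initial augmented state is $(x,y)$.

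To make $\pi^*$ Borel in $y$, enumerate the histories and take the lexicographically first minimizer. Each of its coordinates is determined by comparing the minima of the objective over finitely many cylinder sets. These minima are monotone in $y$, and hence Borel. ∎

*Proof of (b).* In $Q_n^*$, the maximization over $u$ removes the constraint $\bar z=u$. The coordinates of $z$ can then be optimized separately:

$$Q_n^*(x,s,a)=\max_z\{F_n(x,a,z)-s\bar z\}=\beta\sum_{x'}p(x'|x,a)\,\mathcal V_{n-1}^*\Big(x',\frac{s-c(x,a,x')}{\beta}\Big).$$

Fix $s$ and $\pi$, and let $M_t=\beta^t\mathcal V^*_{N-t}(x_t,s_t)$. The last display gives

$$E_x^\pi M_{t+1}-E_x^\pi M_t=\beta^tE_x^\pi\Delta_{N-t}(x_t,s_t,a_t),\qquad t<N. \tag{6}$$

Since $\beta^ts_t=s-\sum_{k<t}\beta^kc_k$,

$$M_t=\max_{0\le u\le1}\Big\{\beta^t\mathcal V_{N-t}(x_t,u)+u\Big(\sum_{k<t}\beta^kc_k-s\Big)\Big\}.$$

If $N<\infty$, this gives $M_N=\max_u u(Z_N-s)=(Z_N-s)^+$. If $N=\infty$, then $M_t\to(Z_\infty-s)^+$ uniformly, because $\mathcal V_\infty$ is bounded. Summing (6), we obtain in both cases

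$$E_x^\pi(Z_N-s)^+=\mathcal V_N^*(x,s)+E_x^\pi\sum_{t<N}\beta^t\Delta_{N-t}(x_t,s_t,a_t).$$

Add $sy$ to both sides, and minimize first over $s$ and then over $\pi$. The minima are attained by (1) and (a), and the result is (5). The remaining claims follow because both slacks are nonnegative. ∎

## 3. PLAY AGAINST AN OPTIMAL ADVERSARY: INTERVAL CHARACTERIZATION

Equations (2), (3) describe the following game. Fix an initial state $(x_0,y_0)=(x,y)$. At time $t$, player I chooses $a_t\in A(x_t)$. Player II sees this action and chooses $z^t\in[0,1]^{\mathbb X(x_t,a_t)}$ with $\bar z^t=y_t$. The state $x_{t+1}$ is drawn from $p(\cdot|x_t,a_t)$, and $y_{t+1}=z^t_{x_{t+1}}$. For Borel policies $\pi$ and $\sigma$ of the two players, possibly randomized and history-dependent, player I pays

$$J(\pi,\sigma)=E\Big[\sum_{t<N}\beta^ty_{t+1}c_t+\beta^Ny_Nv_0(x_N)\Big],$$

again without the last term if $N=\infty$. This is the robust MDP of [2, 3] with the change of measure moved into the payoff. For $y>0$, the ratio $y_t/y$ is the density of the trajectory distribution up to time $t$ under the perturbed transitions $b_{x'}p(x'|x,a)$, relative to the original transitions.

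Call $\sigma$ *optimal* if $J(\pi,\sigma)\ge\mathcal V_N(x,y)$ for all policies $\pi$ of player I, including those that observe the risk levels. The one-step losses of the two players are the nonnegative quantities

$$\delta_t=Q_{N-t}(x_t,y_t,a_t)-\mathcal V_{N-t}(x_t,y_t),\qquad \varepsilon_t=Q_{N-t}(x_t,y_t,a_t)-F_{N-t}(x_t,a_t,z^t).$$

The first lemma is the usual verification identity of dynamic programming.

**LEMMA 3.1.** *For all policies $\pi$ and $\sigma$,*

$$J(\pi,\sigma)=\mathcal V_N(x,y)+E\sum_{t<N}\beta^t(\delta_t-\varepsilon_t).$$

*Proof.* Given the history up to and including $z^t$, the conditional expectation of $y_{t+1}c_t+\beta\mathcal V_{N-t-1}(x_{t+1},y_{t+1})$ is

$$F_{N-t}(x_t,a_t,z^t)=\mathcal V_{N-t}(x_t,y_t)+\delta_t-\varepsilon_t.$$

Multiply by $\beta^t$, take expectations, and sum over $t<N$. For $N=\infty$, the remainder tends to zero because $\mathcal V_\infty$ is bounded. ∎

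Player I can ensure $\delta_t=0$ for all $t$, and player II can ensure $\varepsilon_t=0$ for all $t$. The latter requires choosing a maximizer in (3) at only countably many reachable states, so no measurability issue arises. Thus $\mathcal V_N(x,y)$ is the value of the game, and player II has an optimal policy.

The idea that player I need only know a linear piece of the value function containing $y_t$ is due to [3]. Part (i) of the next lemma is essentially [3, Lemma 3.2], and we reprove it.

**LEMMA 3.2.** *Let $1\le n\le N$, and let $\mathcal V_n(x,\cdot)$ be affine on a nonempty interval $I\subseteq[0,1]$, possibly a single point. Let $m$ be the midpoint of $I$, let $a\in A_n^*(x,m)$, and put*

$$S=\{z:\ \bar z\in I,\ F_n(x,a,z)=Q_n(x,\bar z,a)\}.$$

*Then:*

*(i) $a\in A_n^*(x,u)$ for all $u\in I$;*

*(ii) for each $x'\in\mathbb X(x,a)$, the set $\{z_{x'}:z\in S\}$ is a nonempty interval on which $\mathcal V_{n-1}(x',\cdot)$ is affine.*

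*Proof.* Write $Q=Q_n(x,\cdot,a)$ and $F=F_n(x,a,\cdot)$. On $I$, the function $Q-\mathcal V_n(x,\cdot)$ is concave and nonnegative, and it vanishes at the midpoint. It therefore vanishes on $I$. This proves (i) and shows that $Q$ is affine on $I$.

The set $S$ is nonempty because the maximum in (3) is attained. Let $z,z'\in S$, $\lambda\in[0,1]$, and $w=\lambda z+(1-\lambda)z'$. Then $\bar w\in I$, and

$$Q(\bar w)\ge F(w)\ge\lambda F(z)+(1-\lambda)F(z')=\lambda Q(\bar z)+(1-\lambda)Q(\bar z')=Q(\bar w).$$

Both inequalities are therefore equalities. The first says that $w\in S$, so $S$ is convex and its coordinate projections are intervals. The second is the sum of the concavity inequalities for the functions $\mathcal V_{n-1}(x',\cdot)$, taken with the positive weights $\beta p(x'|x,a)$. Each of these must be an equality, which proves (ii). ∎

**Algorithm 1: Midpoint Rule**

*Input:* The functions in (2), (3) and the initial state $(x,y)$. Set $I_0=\{y\}$. For each $t<N$:

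1. Take the first action $a_t$ in $A^*_{N-t}(x_t,m_t)$, where $m_t$ is the midpoint of $I_t$.
2. Observe $x_{t+1}$ and set
$$I_{t+1}=\{z_{x_{t+1}}:\ \bar z\in I_t,\ F_{N-t}(x_t,a_t,z)=Q_{N-t}(x_t,\bar z,a_t)\}.$$

By Lemma 3.2(ii) and induction, each $I_t$ is a nonempty interval on which $\mathcal V_{N-t}(x_t,\cdot)$ is affine. The rule uses only $y$ and the history of the MDP. After arbitrary actions are assigned to histories that it cannot generate, it defines a policy $\phi\in\Pi$.

**THEOREM 3.3.** *For the finite MDP above, a finite or infinite horizon $N$, and any initial state $(x,y)\in\mathbb X\times[0,1]$, the nonrandomized autonomous policy $\phi$ of Algorithm 1 satisfies*

$$J(\phi,\sigma)=\mathcal V_N(x,y)=\min_\pi J(\pi,\sigma)$$

*for every optimal policy $\sigma$ of player II.*

*Proof.* Let $\psi$ be the policy of player I that takes the action of $\phi$ if it belongs to $A^*_{N-t}(x_t,y_t)$, and takes the first action of this set otherwise. Under $(\psi,\sigma)$, all $\delta_t$ vanish. Since $\sigma$ is optimal, Lemma 3.1 implies that almost surely all $\varepsilon_t$ vanish as well, and that $J(\psi,\sigma)=\mathcal V_N(x,y)$.

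We show by induction that, almost surely, $\psi$ agrees with $\phi$ before time $t$ and $y_t\in I_t$. This is true for $t=0$. Suppose it is true for $t$. By Lemma 3.2(i), the action of $\phi$ belongs to $A^*_{N-t}(x_t,y_t)$, so $\psi$ takes it. Since $\bar z^t=y_t\in I_t$ and $\varepsilon_t=0$, step 2 of the algorithm gives $y_{t+1}\in I_{t+1}$.

Hence $(\phi,\sigma)$ and $(\psi,\sigma)$ generate the same distribution of trajectories, and $J(\phi,\sigma)=\mathcal V_N(x,y)$. No policy of player I does better, because $\sigma$ is optimal. ∎

Theorem 3.3 does not assert that $\phi$ minimizes the CVaR of $Z_N$. That minimum is attained by $\pi^*$, and for $y>0$ it is given by (5).
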